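\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\Pred}{\mathsf{Pred}}
\newcommand{\Lit}{\mathit{Lit}}
\newcommand{\nodes}{\mathit{nodes}}
\newcommand{\Req}{\mathit{Req}}
\newcommand{\cl}{\mathit{cl}}
\newcommand{\nxt}{\mathit{next}}
\newcommand{\st}{\mathit{st}}
\newcommand{\goal}{\mathit{goal}}
\newcommand{\Sh}{\mathsf{Sh}}
\newcommand{\Tcal}{\mathcal{T}}
\newcommand{\Acal}{\mathcal{A}}
\newcommand{\Sbold}{\mathbf{S}}
\newcommand{\TP}{\mathsf{TP}}
\newcommand{\PE}{\mathsf{PE}}
\newcommand{\PF}{\mathsf{PF}}
\newcommand{\lb}{{\triangleleft}}
\newcommand{\rb}{{\triangleright}}

\title{A Dichotomy for Homomorphism-Preserved Queries in Relational to RDF Data Exchange with Deterministic Shape Constraints}
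\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study certain answers, over finite solutions, in constructive relational to RDF data exchange with deterministic shape schemas. Boneva, Staworko, and Lozano showed that queries robust under simulation can be answered on a single finite solution. We determine the exact limit of this method for Boolean queries preserved under homomorphisms, and we show that it is also a limit of decidability. A \emph{variant} of a query replaces its predicates with languages of paths. Every such query falls into one of two cases. Either it is preserved under \emph{anchored simulation}, and one solution, polynomial in the size of the data, gives the certain answers to all its variants. Or there is a fixed setting and source database for which no finite set of solutions answers all its variants with finite languages, and certain answering is undecidable for its variants with context-free languages. We extend the dichotomy to inverse constraints, where the sixteen combinations of required and functional edges give five classes of queries. Finally, we show that preservation under anchored simulation is decidable for unions of conjunctive queries and for nested regular expressions.
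\end{abstract}

\section{Introduction}
\label{sec:intro}

RDF graphs are often exported from relational databases by R2RML mappings, and the applications that read them state their expectations in a shape language such as ShEx or SHACL. A shape can ask for data that the database does not hold. For instance, the ShEx definition
\[
\textsf{:TEmp \{ :mentor @:TEmp \}}
\]
says that every employee has exactly one mentor, who is also an employee. If the database records no mentors, then the export must be completed with null nodes. A valid completion is a \emph{solution}, and a query is \emph{certain} if it holds in all solutions.

Data exchange aims to build one solution, hand it to the application, and let the application evaluate its queries there. Universal solutions achieve this for all queries preserved under homomorphisms~\cite{FKMP}. Under recursive shapes such as the one above, a finite universal solution need not exist. Boneva, Staworko, and Lozano~\cite{BSL} got around this by replacing homomorphism with simulation. Their \emph{universal simulation solution} is finite and gives the certain answers to all queries robust under simulation, which include the nested regular expressions (NREs) without inverse. They left NREs with inverse open.

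Robustness under simulation is a sufficient condition, attached to one construction. A better solution might serve more queries, and an algorithm that builds no solution might serve more still. We show that, once simulation is refined near the constants of the query, neither is possible in the following sense.

Call a Boolean query \emph{positive} if it is preserved under the homomorphisms that fix its constants. Conjunctive queries, NREs, and Datalog queries are positive, and we assume no particular syntax. Graph query languages allow a path expression wherever they allow a predicate, so we classify a query together with its \emph{variants}, obtained by replacing each predicate with a language of directed paths. A variant is \emph{finite} or \emph{context-free} if these languages are. Throughout, mappings are constructive in the sense of~\cite{BSL}, shape schemas are deterministic, and solutions are finite. Our contributions are the following.
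\begin{itemize}
\item We introduce \emph{anchored simulations}, which are simulations that are single-valued on the nodes that can reach a constant of the query. For the schemas of~\cite{BSL}, one solution answers all variants of all queries preserved under anchored simulation (Theorem~\ref{thm:positive}). These include cyclic queries that are not robust in the sense of~\cite{BSL}.
\item We prove the converse for \emph{every} other positive query (Theorem~\ref{thm:negative}). There is a fixed consistent setting and source database where no finite set of solutions answers all its finite variants, and where certain answering for its context-free variants is undecidable. One construction gives both statements: any violation of anchored simulation can be made to express that two languages cannot be separated by a regular language.
\item We prove the same dichotomy for schemas that also constrain incoming edges, for every combination of required and functional edges (Table~\ref{tab:main}). In particular, when edges are required in both directions and none is functional, the role of simulation is taken, for constant-free queries, by trace inclusion.
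\item We characterize syntactically the unions of conjunctive queries and the NREs that are preserved under anchored simulation, and we show that both properties are decidable (Theorems~\ref{thm:ucq} and~\ref{thm:nre}). A constant-free NRE qualifies exactly when it is equivalent to an NRE without inverse.
\end{itemize}
The negative results concern the family of variants of a query. A single non-robust query, such as a conjunctive query, may well have computable certain answers.

\begin{table}[ht]
\centering\small
\begin{tabular}{lll}
Required edges & Functional edges & Queries on the good side\\
\hline
none & any & all positive queries\\
outgoing & none or outgoing & preserved under forward anchored simulation\\
incoming & none or incoming & preserved under backward anchored simulation\\
both & none & preserved under both\\
\multicolumn{2}{l}{the seven other combinations} & queries that ignore edges\\
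\hline
\end{tabular}
\caption{The dichotomy. The schemas of~\cite{BSL} belong to the second row.}
\label{tab:main}
\end{table}

\paragraph{Organization}
Section~\ref{sec:example} gives an example and Section~\ref{sec:prelim} fixes the framework. Section~\ref{sec:queries} defines variants and robustness. Sections~\ref{sec:positive} and~\ref{sec:negative} establish the two sides of the dichotomy, and Section~\ref{sec:syntax} shows how to recognize robust queries. Section~\ref{sec:related} discusses related work and Section~\ref{sec:conclusion} concludes. The proofs are in the appendix.

\section{Introductory Example}
\label{sec:example}

Take the shape \textsf{:TEmp} above, the dependency $\mathit{Staff}(x)\Rightarrow\mathsf{TEmp}(\mathit{emp}(x))$, and a source with the single fact $\mathit{Staff}(\mathrm{Ann})$. In every solution the chain of Ann's mentors runs into a cycle, because the solution is finite. Consider the following Boolean queries, where $c$ is a constant and variables are existentially quantified:
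\begin{align*}
\mathit{Fork}&=p(x,y)\land q(x,z), & \mathit{Loop}&=p(x,x),\\
\mathit{Join}&=p(y,x)\land q(z,x), & \mathit{Loop}_c&=p(x,x)\land q(x,c).
\end{align*}
Replacing $p$ in $\mathit{Loop}$ with the path $\textsf{:mentor}^n$ asks whether someone is their own $n$-th mentor. No such variant is certain, since the cycle may have length $n+1$. Yet every solution satisfies one of them, so no solution answers them all correctly. The query $\mathit{Loop}_c$ does not have this defect. We can build a solution in which no null reaches a constant, and there $x$ can only match an exported node.

For the schemas of~\cite{BSL}, our results put $\mathit{Fork}$ and $\mathit{Loop}_c$ on the good side: in every fixed setting their context-free variants can be answered in polynomial time. For each of $\mathit{Loop}$ and $\mathit{Join}$ there is a fixed setting in which this problem is undecidable. If schemas may also require incoming edges, then $\mathit{Fork}$ moves to the bad side, while the single atom $p(x,y)$ stays on the good side. If schemas may require outgoing edges and bound incoming ones (``everybody has a mentor and nobody mentors two people''), then even the single atom is on the bad side.

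\section{Preliminaries}
\label{sec:prelim}

\paragraph{Graphs}
Nodes are \emph{constants} or \emph{nulls}, and each node is either literal or non-literal. Non-literal constants are IRIs. A \emph{graph} $G$ consists of a finite set $\nodes(G)$ and a finite set of edges $(u,p,v)$, where $p$ comes from an infinite set $\Pred$ of predicates and $u$ is non-literal. Isolated nodes are allowed. If $(u,p,v)$ is an edge, then $v$ is a \emph{$p$-neighbor} of $u$ and $u$ is a \emph{$p^-$-neighbor} of $v$. We let $r$ range over $\Pred^\pm=\{p,p^-\mid p\in\Pred\}$ and put $(p^-)^-=p$. Paths in graphs are directed and may repeat nodes.

\paragraph{Shape schemas}
A (deterministic) \emph{shape schema} $\Sbold=(\Tcal,\delta)$ has a finite set $\Tcal$ of types and a finite partial function
\[
\delta:\Tcal\times\Pred^\pm\to(\Tcal\cup\{\Lit\})\times\{1,?,+,*\}.
\]
A \emph{typed graph} gives each non-literal node a subset of $\Tcal$ and each literal node the set $\{\Lit\}$. A node \emph{realizes} a set $X$ if it has all the types in $X$. A typed graph is \emph{valid} if, whenever $\delta(T,r)=S^\mu$ and $n$ has type $T$,
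\begin{itemize}
\item[($\TP$)] every $r$-neighbor of $n$ has type $S$;
\item[($\PE$)] if $\mu\in\{1,+\}$, then $n$ has an $r$-neighbor;
\item[($\PF$)] if $\mu\in\{1,?\}$, then $n$ has at most one $r$-neighbor.
\end{itemize}
The schemas of~\cite{BSL} are the \emph{inverse-free} ones, where no $p^-$ occurs.

A schema uses the \emph{feature} $\PE^\to$ if it imposes $\PE$ for some $r=p$, and the feature $\PE^\leftarrow$ if it does so for some $r=p^-$. The features $\PF^\to$ and $\PF^\leftarrow$ are defined likewise. For a set $\Phi$ of features, $\Sh(\Phi)$ is the class of schemas that use only features from $\Phi$. We call $\Phi$ \emph{conflicting} if it contains $\{\PE^\to,\PF^\leftarrow\}$ or $\{\PE^\leftarrow,\PF^\to\}$. Seven of the sixteen sets are conflicting.

\paragraph{Data exchange}
A \emph{constructive setting}~\cite{BSL} has a relational source schema with functional dependencies, a target shape schema, a library of IRI constructors with disjoint ranges, and a set of source-to-target tgds without existential variables. The heads of the tgds assert edges and types of source values and of IRIs constructed from them. Firing the tgds on a source instance $I$ gives a finite set $D$ of facts about constants, the \emph{export} of $I$. The \emph{solutions} for $I$ are the valid typed graphs that contain $D$. In particular, they are finite. The setting is \emph{consistent} if every source instance that satisfies the functional dependencies has a solution. In complexity statements we assume that constructors are computable in polynomial time.

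The next lemma lets us specify a setting by giving only its target schema and one export.

\begin{lemma}
\label{lem:realize}
Let $D$ be a typed graph without nulls in which every node has a type, and suppose that $D$ is contained in a typed graph valid for $\Sbold$. Then $D$ is the export of a source instance in a consistent constructive setting with target schema $\Sbold$.
\end{lemma}

When we use the lemma, IRIs for which we specify no type receive an auxiliary type with no constraints.

\section{Queries and Anchored Simulations}
\label{sec:queries}

Let $C$ be a finite set of constants. We write $G\to H$ if there is a map from $\nodes(G)$ to $\nodes(H)$ that preserves labeled edges and fixes the nodes in $C$. All other nodes, whether null or not and whatever their kind, may be sent anywhere. A \emph{positive query} with constants $C$ is a class $Q$ of graphs such that $G\in Q$ and $G\to H$ imply $H\in Q$. Like the NREs of~\cite{BSL}, queries do not inspect types. A query is \emph{certain} if it contains every solution. A query with answer variables fits this framework once a candidate answer is substituted for them and added to $C$.

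\begin{definition}[Variant]
A \emph{substitution} $\sigma$ assigns to each predicate $p$ a set $\sigma(p)$ of nonempty words over $\Pred$, with $\sigma(p)=\emptyset$ for all but finitely many $p$. The graph $\sigma(G)$ has the nodes of $G$, and has an edge $(u,p,v)$ whenever some path from $u$ to $v$ in $G$ is labeled by a word of $\sigma(p)$. The \emph{variant} $Q[\sigma]$ is the query $\{G\mid\sigma(G)\in Q\}$. It is \emph{finite} if all the sets $\sigma(p)$ are finite, and \emph{context-free} if they are given by context-free grammars.
\end{definition}

Unions of conjunctive queries and NREs are closed under finite variants. Datalog and conjunctive context-free path queries~\cite{Hellings} are closed under context-free variants.

\begin{definition}[Anchored simulation]
A node of $G$ is \emph{anchored} if some path, possibly empty, leads from it to a node in $C$. A \emph{forward anchored simulation} of $G$ by $H$ is a relation $Z\subseteq\nodes(G)\times\nodes(H)$ with the following properties, where $u'$ is called a \emph{partner} of $u$ if $(u,u')\in Z$.
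\begin{itemize}
\item[(S1)] Every node of $G$ has a partner.
\item[(S2)] For every edge $(u,p,v)$ of $G$ and every partner $u'$ of $u$, there is an edge $(u',p,v')$ of $H$ such that $v'$ is a partner of $v$.
\item[(S3)] Every anchored node has exactly one partner, and the partner of a node in $C$ is the node itself.
\end{itemize}
A \emph{backward anchored simulation} is defined in the same way with all edges reversed. A query is \emph{forward robust} if it contains $H$ whenever it contains $G$ and there is a forward anchored simulation of $G$ by $H$. \emph{Backward robust} queries are defined likewise.
\end{definition}

The query $\mathit{Loop}_c$ is forward robust, because any node matching $x$ is anchored. It is not robust in the sense of~\cite{BSL}, where a null with a loop can be simulated by a cycle of length two.

\begin{lemma}
\label{lem:closure}
Every variant of a positive query is positive. Every variant of a forward (backward) robust query is forward (backward) robust.
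\end{lemma}

Queries that are robust in both directions have a simple description when there are no constants. A \emph{trace} of a graph is the label of a possibly empty path. The following is an application of the decomposition of trace inclusion into a forward and a backward simulation~\cite{LV}.

\begin{proposition}
\label{prop:trace}
A query $Q$ with $C=\emptyset$ is forward and backward robust if and only if $H\in Q$ whenever $G\in Q$ and every trace of $G$ is a trace of $H$.
\end{proposition}

Let $G^\circ$ be the graph with the nodes of $G$ and no edges. A positive query \emph{ignores edges} if $G\in Q$ implies $G^\circ\in Q$.

\begin{definition}[$\Phi$-robust]
Let $Q$ be a positive query. If $\Phi$ is conflicting, then $Q$ is \emph{$\Phi$-robust} when it ignores edges. Otherwise $Q$ is \emph{$\Phi$-robust} when it is forward robust if $\PE^\to\in\Phi$, and backward robust if $\PE^\leftarrow\in\Phi$.
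\end{definition}

This gives the five classes of Table~\ref{tab:main}. The queries $\mathit{Loop}$, $\mathit{Fork}$, $\mathit{Join}$, and $p(x,y)$ show that they are distinct.

\section{Certain Answers to Robust Queries}
\label{sec:positive}

We fix a non-conflicting $\Phi$, a schema $\Sbold\in\Sh(\Phi)$, and an export $D$ that has a solution. As in~\cite{BSL}, nulls will correspond to sets of types. Inverse constraints call for two changes. Types can now flow back from a required neighbor, and nulls created for outgoing edges must be kept apart from nulls created for incoming edges.

\paragraph{Saturation}
For $X\subseteq\Tcal\cup\{\Lit\}$ let
\begin{align*}
\Delta(X,r)&=\{S\mid\delta(T,r)=S^\mu\text{ for some }T\in X\text{ and some }\mu\},\\
\Req(X)&=\{r\mid\delta(T,r)=S^\mu\text{ for some }T\in X,\text{ some }S,\text{ and }\mu\in\{1,+\}\}.
\end{align*}
We compute a table $\cl$, indexed by all such sets $X$, and we write $\nxt(Y,r)$ for $\cl(\Delta(Y,r))$. Initially $\cl(X)=X$. Until nothing changes, we pick $X$ and $r\in\Req(\cl(X))$ and add $\Delta(\nxt(\cl(X),r),r^-)$ to $\cl(X)$.

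Next we compute a set of types $t(a)$ for each node $a$ of $D$, starting from its types in $D$. Until nothing changes, we replace $t(a)$ with $\cl(t(a))$, and we add $\Delta(t(a),r)$ to $t(b)$ for each $r$-neighbor $b$ of $a$ in $D$.

\paragraph{The solution $U$}
We start from $D$ with the types $t$. We use \emph{forward nulls} $Y^\to$ and \emph{backward nulls} $Y^\leftarrow$, where $t(Y^\to)=t(Y^\leftarrow)=Y$. A null is literal if $\Lit\in Y$. For each node $n$ present so far and each $r\in\Req(t(n))$, unless $n$ has an $r$-neighbor in $D$, we put $Y=\nxt(t(n),r)$ and add
\[
(n,p,Y^\to)\quad\text{if }r=p,\qquad\qquad (Y^\leftarrow,p,n)\quad\text{if }r=p^-.
\]
The null is created if it is not yet present. We call the result $U$. It has at most $2^{|\Tcal|+2}$ nulls.

\begin{lemma}
\label{lem:solution}
$U$ is a solution.
\end{lemma}

When edges are required in both directions, we relate $U$ to the other solutions in two steps.

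\begin{lemma}
\label{lem:factor}
For every solution $J$ and every finite set $C$ of constants, there are a graph $K$, a forward anchored simulation of $U$ by $K$, and a backward anchored simulation of $K$ by $J$. If $\PE^\to\notin\Phi$, then $U\to K$. If $\PE^\leftarrow\notin\Phi$, then $K=J$.
\end{lemma}

\begin{theorem}
\label{thm:positive}
Let $\Phi$ be any set of features. Take a constructive setting with target schema $\Sbold\in\Sh(\Phi)$ and a source instance, with export $D$, that has a solution. There is a solution $U$ such that every $\Phi$-robust query, and every variant of such a query, is certain if and only if it holds in $U$.

If $\Phi$ is not conflicting, then $U$ is computable in time polynomial in $|D|$ and exponential in $|\Sbold|$. If $\Phi$ is conflicting, then each of these queries is certain if and only if it holds in $D^\circ$.
\end{theorem}

For context-free $\sigma$, the graph $\sigma(U)$ is computable in polynomial time~\cite{Yannakakis}. So if the setting is fixed and the $\Phi$-robust query $Q$ can be evaluated in polynomial time, then certainty of $Q[\sigma]$ can be decided in time polynomial in the source instance and the grammars.

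\section{Certain Answers to Non-Robust Queries}
\label{sec:negative}

\subsection{Required Edges}
\label{sec:required}

Let $Q$ be a positive query that is not forward robust. We fix graphs $G\in Q$ and $H\notin Q$ and a forward anchored simulation $Z$ of $G$ by $H$. Since $Q$ is positive, we may assume that the nodes of $G$ outside $C$ are IRIs. We use nothing else about $Q$.

Let $A$ be the set of anchored nodes of $G$, let $z(a)$ be the partner of $a\in A$, and let $N=\nodes(G)\setminus A$. The set $N$ is nonempty, since otherwise $z$ would witness $G\to H$. No edge leads from $N$ to $A$. The edges of $G$ therefore split into $E_0$ (from $A$ to $A$), $E_1$ (from $A$ to $N$), and $E_2$ (from $N$ to $N$).

\paragraph{The setting}
We use the elements of $\Sigma_0=N\cup E_1\cup E_2$ as fresh predicates and put $\Sigma=\Sigma_0\cup\{0,1,\lb,\rb\}$. Let $\Acal$ be the partial deterministic automaton over $\Sigma$ with state set $N$, an arbitrary initial state $v_0$, and these transitions:
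\begin{itemize}
\item the letters $0,1,\lb,\rb$ loop on every state;
\item a letter $v\in N$ leads from every state to $v$;
\item a letter $e=(a,p,v)\in E_1$ leads from every state to $v$;
\item a letter $e=(u,p,v)\in E_2$ leads from $u$ to $v$, and cannot be read elsewhere.
\end{itemize}
The schema has a type $T_v$ for each $v\in N$, and $\delta(T_u,x)=T_v^+$ for each transition from $u$ to $v$ on a letter $x$. It is inverse-free and uses only $\PE^\to$.

The export $D$ has the nodes in $A$ and a fresh IRI $m\notin C$ of type $T_{v_0}$. Its edges use a further fresh predicate $\bar e$ for each $e\in E_0\cup E_1$. They are $(a,\bar e,a')$ for $e=(a,p,a')\in E_0$, and $(a,\bar e,m)$ for $e=(a,p,v)\in E_1$.

\paragraph{The substitution}
Let $L_1,L_2\subseteq\{0,1\}^*$ be arbitrary languages. We put $B_i=\lb L_i\rb$ and $F=(\Sigma_0\cup B_2)^*$. For an edge $e=(u,p,v)$ of $G$ we define the language
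\[
P_e=\begin{cases}
\bar e & \text{if }e\in E_0,\\
\bar e\;F\;B_1\,e\;F\;v & \text{if }e\in E_1,\\
B_1\,e\;F\;v & \text{if }e\in E_2.
\end{cases}
\]
Finally, $\sigma(p)$ is the union of the languages $P_e$ over the edges $e$ of $G$ labeled $p$.

Intuitively, a block from $B_1$ signals that an edge of $G$ is being taken, and the filler $F$ lets the path wander afterwards. Suppose that a solution cannot tell some block of $B_1$ from some block of $B_2$. Then the filler can imitate every move, and it can steer all paths for edges into $v$ to one common node.

\begin{lemma}
\label{lem:confuse}
Let $J$ be a solution. If some $w_1\in L_1$ and $w_2\in L_2$ label paths between exactly the same pairs of nodes of $J$, then $G\to\sigma(J)$.
\end{lemma}

The languages $L_1$ and $L_2$ are \emph{separable} if some regular language contains $L_1$ and is disjoint from $L_2$. In that case a finite solution can recognize the signals and follow the simulation $Z$ along them.

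\begin{lemma}
\label{lem:separate}
If $L_1$ and $L_2$ are separable, then $\sigma(J)\to H$ for some solution $J$.
\end{lemma}

\begin{proposition}
\label{prop:sep}
$Q[\sigma]$ is certain if and only if $L_1$ and $L_2$ are not separable.
\end{proposition}

It is undecidable whether two given context-free languages are separable~\cite{SW,Hunt}. A fixed-length encoding of letters shows that this holds over $\{0,1\}$.

\subsection{Conflicting Constraints}
\label{sec:conflict}

Now let $\Phi$ be conflicting, and let $Q$ be a positive query with $G\in Q$ and $G^\circ\notin Q$. Again we assume that the nodes of $G$ outside $C$ are IRIs. We use Slobodskoi's theorem~\cite{Slobodskoi}, in the form given in~\cite[Theorem~2.1]{BW}: there is a finitely presented group $\mathfrak G$ for which it is undecidable whether a given word is trivial in every finite quotient.

Let $\Lambda$ consist of the generators of $\mathfrak G$ and their formal inverses, all viewed as distinct ordinary predicates. The schema has a type $T$. If $\Phi$ contains $\PE^\to$ and $\PF^\leftarrow$, then we put $\delta(T,x)=T^+$ and $\delta(T,x^-)=T^?$ for all $x\in\Lambda$. Otherwise we exchange the two multiplicities. The export $D$ has the nodes of $G$ and, for each edge $e=(u,p,v)$ of $G$, a fresh IRI $m_e\notin C$ of type $T$ with edges $(u,e_{\mathrm{in}},m_e)$ and $(m_e,e_{\mathrm{out}},v)$. The predicates $e_{\mathrm{in}}$ and $e_{\mathrm{out}}$ are fresh. For $L\subseteq\Lambda^*$, let $\sigma_L(p)$ be the union of the languages $e_{\mathrm{in}}\,L\,e_{\mathrm{out}}$ over the edges $e$ labeled $p$.

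\begin{lemma}
\label{lem:groups}
\begin{enumerate}
\item In every solution $J$, each letter of $\Lambda$ acts as a permutation on the nodes of type $T$. If some word of $L$ acts as the identity, then $J\in Q[\sigma_L]$.
\item If $\varphi$ is a monoid morphism from $\Lambda^*$ to a finite group and $1\notin\varphi(L)$, then there is a solution outside $Q[\sigma_L]$.
\item There is a context-free language $\Omega$ such that, for every $g\in\Lambda^*$, the query $Q[\sigma_{g\Omega}]$ is certain if and only if $g$ is trivial in every finite quotient of $\mathfrak G$.
\end{enumerate}
\end{lemma}

\subsection{The Dichotomy}

The two constructions give the converse of Theorem~\ref{thm:positive}.

\begin{theorem}
\label{thm:negative}
Let $\Phi$ be any set of features and let $Q$ be a positive query that is not $\Phi$-robust. There are a consistent constructive setting with target schema in $\Sh(\Phi)$ and a source instance for which the following hold.
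\begin{enumerate}
\item For every finite set of solutions, some finite variant of $Q$ holds in all of them and is not certain.
\item It is undecidable whether a given context-free variant of $Q$ is certain.
\end{enumerate}
For $\Phi=\{\PE^\to,\PF^\to\}$ the target schema can be chosen inverse-free.
\end{theorem}

\begin{corollary}[Dichotomy]
\label{cor:dichotomy}
Let $\Phi$ be any set of features and let $Q$ be a positive query whose evaluation is decidable. Consider all constructive settings with target schema in $\Sh(\Phi)$ and all source instances that have a solution. The following are equivalent.
\begin{enumerate}
\item $Q$ is $\Phi$-robust.
\item For each such setting and instance, some solution gives the certain answers to all finite variants of $Q$.
\item For each such setting and instance, it is decidable whether a given context-free variant of $Q$ is certain.
\end{enumerate}
The same holds for the inverse-free schemas, with forward robustness in the first item.
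\end{corollary}

In particular, consider the classes of positive queries that are closed under finite variants and can always be answered on a single solution. Among them there is a largest one, and it consists of the $\Phi$-robust queries.

\section{Recognizing Robust Queries}
\label{sec:syntax}

We return to forward robustness, which governs the schemas of~\cite{BSL}. In this section $C$ is the set of constants that occur in the query.

\paragraph{Conjunctive queries}
We identify a conjunctive query with a graph $G$, which defines the query $\{H\mid G\to H\}$. A union of conjunctive queries is \emph{minimal} if every disjunct is a core and no disjunct maps into another. Every union can be effectively made minimal. A graph is \emph{forest-like} if each unanchored node has at most one incoming edge and lies on no cycle.

\begin{theorem}
\label{thm:ucq}
A minimal union of conjunctive queries is forward robust if and only if all its disjuncts are forest-like.
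\end{theorem}

A conjunctive query with pairwise distinct predicates and no isolated nodes is a core. Its context-free variants are the conjunctive context-free path queries, without empty words, that have this query as their pattern. Hence, for inverse-free schemas, certain answering for a fixed such pattern takes polynomial time in every fixed setting if the pattern is forest-like. Otherwise it is undecidable in some fixed setting.

\paragraph{Nested regular expressions}
NREs~\cite{PAG} are given by
\[
E::=\emptyset\mid\epsilon\mid p\mid\Box\mid\langle c\rangle\mid[E]\mid E^*\mid E^-\mid E\cdot E\mid E+E
\]
and denote binary relations. The wildcard $\Box$ matches any edge. The test $\langle c\rangle$ holds at the constant $c$, and the test $[E]$ holds at the nodes that have an $E$-successor. As a Boolean query, $E$ holds if its relation is nonempty, and equivalence below is equivalence of Boolean queries.

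The test $\alpha=[\Box^*\cdot\sum_{c\in C}\langle c\rangle]$ holds exactly at the anchored nodes. An NRE with constants in $C$ is \emph{guarded} if it uses inverse only in subexpressions $\alpha\cdot p^-$ and $\alpha\cdot\Box^-$.

\begin{theorem}
\label{thm:nre}
An NRE is forward robust if and only if it is equivalent to a guarded NRE. This property is decidable, and the guarded NRE can be computed. In particular, an NRE without constants is forward robust if and only if it is equivalent to a constant-free NRE without inverse.
\end{theorem}

Thus guarded inverse is all that can be added to the forward NREs of~\cite{BSL}, within NREs, if the language is to be closed under finite variants and answered on a single solution.

\section{Related Work}
\label{sec:related}

The framework, and the idea of using simulation in place of homomorphism for it, are due to Boneva, Staworko, and Lozano~\cite{BSL}. For inverse-free schemas, our solution $U$ is essentially theirs before minimization. Universal solutions come from~\cite{FKMP}, and finite sets of them from~\cite{DNR}. Finite models with one null per type are also the basis of the combined approach in description logics~\cite{LTW,KLTWZ}. There, conjunctive queries are rewritten to discard the false matches caused by merging edges and cycles among nulls. Theorem~\ref{thm:ucq} finds the same two obstacles, and Theorem~\ref{thm:negative} shows that no choice of finite model removes them for all variants at once.

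The link between naive evaluation and preservation properties is developed for incomplete databases in~\cite{GLS}. Our maximality statement is in the spirit of Lindstr\"om theorems for modal logics~\cite{BCV}. Those assume invariance under bisimulation, whereas here preservation under simulation is the conclusion.

For regular paths, certain answers are known to be computable well beyond the robust queries. Examples are nested queries with inverse over unrestricted models~\cite{BCOS} and conjunctive regular path queries over finite models of $\mathcal{ALC}$~\cite{GGIM}. Figueira, Figueira, and Pin~\cite{FFP} classify conjunctive regular path queries by their patterns, according to whether finite and unrestricted entailment agree. On the negative side, the closest result we know is due to Bednarczyk~\cite{Bednarczyk}. It shows that entailment of conjunctive queries with regular atoms and atoms for $\{r^ns^n\mid n\ge0\}$ is undecidable under $\mathcal{ALC}$ ontologies. That result fixes the non-regular language and lets the ontology vary. Ours fixes the constraints, which have no disjunction, as well as the data, and lets the languages vary. It applies to every non-robust positive query and has a matching positive half.

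The counting argument in the first item of Lemma~\ref{lem:groups} is the classical one for unary inclusion and functional dependencies over finite databases~\cite{CKV}.

\section{Conclusion and Future Work}
\label{sec:conclusion}

For positive queries and each of the sixteen classes of deterministic shape schemas, one preservation property determines both whether a single solution answers the finite variants of a query and, when the query can be evaluated, whether any algorithm answers its context-free variants. For the schemas of~\cite{BSL}, this property is preservation under forward anchored simulation.

We have not treated queries with inequalities or negation, nor nondeterministic schemas. Our lower bounds choose the schema according to the query, so a classification for each individual schema remains open. So does the exact complexity of deciding robustness of NREs.

\appendix
\section{Proofs}

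\subsection{Proofs for Sections~\ref{sec:prelim} and~\ref{sec:queries}}

\begin{proof}[Proof of Lemma~\ref{lem:realize}]
Let $\ell_1,\ldots,\ell_k$ be the literals of $D$, let $\ell_0$ be any literal, and put $\bar\ell=(\ell_0,\ldots,\ell_k)$. The source schema has one relation $R$ of arity $k+1$ and no dependencies. For the IRIs $n$ of $D$, choose injective constructors $f_n$ with disjoint ranges such that $f_n(\bar\ell)=n$. The only tgd has the body $R(x_0,\ldots,x_k)$. Its head is $D$, with each $\ell_j$ replaced by $x_j$ and each IRI $n$ by $f_n(x_0,\ldots,x_k)$. The export of $\{R(\bar\ell)\}$ is $D$.

Let $J\supseteq D$ be valid, and take any source instance. For each of its tuples make a copy of $J$, with the nodes of $D$ renamed as the tgd prescribes and all other nodes replaced by fresh nulls of the same kind. The union of the copies contains the export. Only literal nodes are identified, within a copy or between copies. Literals carry no constraints, and identifying them does not break $\TP$, $\PE$, or $\PF$ at any other node. So the union is a solution.
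\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:closure}]
A map witnessing $G\to H$ preserves labeled paths, so it also witnesses $\sigma(G)\to\sigma(H)$. Let $Z$ be a forward anchored simulation of $G$ by $H$. Applying (S2) along paths gives (S2) for $\sigma(G)$ and $\sigma(H)$. The node sets are unchanged, and a node anchored in $\sigma(G)$ is anchored in $G$. So (S1) and (S3) hold as well. The backward case is symmetric.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:trace}]
A simulation of either kind implies trace inclusion, which gives the ``if'' part. Conversely, suppose that every trace of $G$ is a trace of $H$. Let $K$ have a non-literal null for each nonempty set $P\subseteq\nodes(H)$. It has a $p$-edge from $P$ to the set of all $p$-neighbors of members of $P$, whenever that set is nonempty.

Relate a node $v$ of $G$ to $P$ if every word that labels a path from $v$ also labels a path from some member of $P$. Every $v$ is related to $\nodes(H)$, and (S2) follows from the definition of the edges of $K$. So this is a forward simulation of $G$ by $K$. Relating each $P$ to its members is a backward simulation of $K$ by $H$. Condition (S3) is void, since $C=\emptyset$. Hence $G\in Q$ implies $K\in Q$, which implies $H\in Q$.
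\end{proof}

\subsection{Proofs for Section~\ref{sec:positive} (Robust Queries)}

We first record four properties of the construction. Let $J$ be any solution.
\begin{itemize}
\item[(a)] A node of $J$ that realizes $X$ also realizes $\cl(X)$. Consequently, if it realizes $Y$ and $r\in\Req(Y)$, then it has an $r$-neighbor that realizes $\nxt(Y,r)$.
\item[(b)] Every node $a$ of $D$ realizes $t(a)$ in $J$.
\item[(c)] For every null $n$ of $U$, some node of $J$ realizes $t(n)$. If $n$ is a backward null, then this node can be chosen with an outgoing edge.
\item[(d)] For every node $n$ of $U$ and every $r\in\Req(t(n))$, we have $\Delta(\nxt(t(n),r),r^-)\subseteq t(n)$.
\end{itemize}
In (a), the second sentence follows from the first by $\PE$ and $\TP$. The first is an invariant of the computation of $\cl$. Indeed, if a node realizes $\cl(X)$ and $r\in\Req(\cl(X))$, then it has an $r$-neighbor realizing $\nxt(\cl(X),r)$. By $\TP$ at that neighbor, the node realizes the set that is added to $\cl(X)$. Property (b) is an invariant of the computation of $t$, by (a) and $\TP$. Property (c) follows from (a) and (b) by induction on the order in which nulls are created. Finally, every $t(n)$ has the form $\cl(X)$, so (d) is the condition under which the computation of $\cl$ stops.

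\begin{proof}[Proof of Lemma~\ref{lem:solution}]
Fix a solution $J$. By (b) and (c), each $t(n)$ is either $\{\Lit\}$ or a subset of $\Tcal$, in agreement with the kind of $n$, and backward nulls are non-literal. A node $n$ with $\Req(t(n))\ne\emptyset$ has a type in $\Tcal$, so it is non-literal too. Hence no added edge leaves a literal, and $U$ is a typed graph containing $D$.

On the edges of $D$, $\TP$ holds by saturation. On an edge added for $n$ and $r$, it holds in one direction because $\Delta(t(n),r)\subseteq\nxt(t(n),r)$, and in the other by (d). The rule $\PE$ holds by construction.

Suppose that $\PF^\to\in\Phi$. Then $\PE^\leftarrow\notin\Phi$, so every added edge has the form $(n,p,Y^\to)$. At most one is added for each $n$ and $p$, and none if $n$ has a $p$-neighbor in $D$. A violation of $\PF$ for $p$ would therefore consist of two edges of $D$. By (b) it would also be a violation in $J$. The case $\PF^\leftarrow\in\Phi$ is symmetric.
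\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:factor}]
The nodes of $K$ are those of $J$ together with the backward nulls of $U$, taken disjoint from $J$. The edges of $K$ are
\begin{itemize}
\item the edges of $J$;
\item the edges of $U$ between backward nulls;
\item the edges $(u,p,v)$ such that $u$ is a backward null, $v$ is in $J$, and $v$ has a $p^-$-neighbor in $J$ that realizes $t(u)$.
\end{itemize}

\emph{From $U$ to $K$.} Each node of $D$ and each backward null is its own only partner. The partners of a forward null $n$ are the nodes of $J$ that realize $t(n)$. Condition (S1) follows from (c). Edges that leave forward nulls lead to forward nulls, so no forward null is anchored, and (S3) holds. Note that every partner in $J$ of a node $n$ realizes $t(n)$.

For (S2), consider an edge $(u,p,v)$ of $U$. Edges of $D$ are in $J$, and two cases remain.

Suppose that the edge was added for $u$ and $p$. Then $v$ is a forward null and $t(v)=\nxt(t(u),p)$. If $u$ is not a backward null, then (a) gives every partner of $u$ a $p$-neighbor that realizes $t(v)$. If $u$ is a backward null, then by (c) some node of $J$ realizes $t(u)$. By (a) this node has a $p$-neighbor $v'$ that realizes $t(v)$, and $(u,p,v')$ is an edge of $K$.

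Suppose that the edge was added for $v$ and $p^-$. Then $u$ is a backward null and $t(u)=\nxt(t(v),p^-)$. If $v$ is a backward null, then the edge is in $K$. Otherwise take any partner $v'$ of $v$. By (a) it has a $p^-$-neighbor in $J$ that realizes $t(u)$, so $(u,p,v')$ is an edge of $K$.

\emph{From $K$ to $J$.} Each node of $J$ is its own only partner. The partners of a backward null $n$ are the nodes of $J$ that realize $t(n)$. Again (S1) follows from (c). No edge leads from $J$ to a backward null, so all nodes reachable from $C$ lie in $J$, and the backward form of (S3) holds. For the backward form of (S2), take an edge $(u,p,v)$ of $K$. If $v$ is in $J$, then the required edge exists by the definition of $K$. Otherwise $u$ and $v$ are backward nulls and the edge was added for $v$ and $p^-$. Then (a) gives every partner of $v$ a $p^-$-neighbor that realizes $t(u)$.

If $\PE^\to\notin\Phi$, then there are no forward nulls, so the first relation is a function and witnesses $U\to K$. If $\PE^\leftarrow\notin\Phi$, then there are no backward nulls and $K=J$.
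\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:positive}]
Let $\Phi$ be non-conflicting. By Lemma~\ref{lem:closure}, variants of $\Phi$-robust queries are $\Phi$-robust. A certain query holds in $U$ by Lemma~\ref{lem:solution}. Conversely, if a $\Phi$-robust query holds in $U$, then for each solution $J$ it holds in the graph $K$ of Lemma~\ref{lem:factor}, and hence in $J$. The table $\cl$ has $2^{|\Tcal|+1}$ entries, and all the sets computed only grow. This gives the time bound.

Let $\Phi$ be conflicting. Variants of a query that ignores edges also ignore edges, since $\sigma(G)^\circ=\sigma(G^\circ)$. If $D$ is empty, let $U$ be empty. Otherwise let $U$ be any solution, with its nodes outside $D$ renamed to nulls. Then $U^\circ\to D^\circ\to J$ for every solution $J$. So a query that ignores edges holds in $U$ if and only if it holds in $D^\circ$, if and only if it is certain.
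\end{proof}

\subsection{Proofs for Section~\ref{sec:negative} (Non-Robust Queries)}

\begin{proof}[Proof of Lemma~\ref{lem:confuse}]
The words $b_1=\lb w_1\rb$ and $b_2=\lb w_2\rb$ label paths between the same pairs of nodes of $J$. Define a finite directed graph $\hat J$ whose vertices are the pairs $(n,u)$ such that $n$ has type $T_u$ in $J$. It has the following arcs.
\begin{itemize}
\item For $x\in\Sigma_0$, there is an $x$-arc from $(n,u)$ to $(n',v)$ if $(n,x,n')$ is an edge of $J$ and $x$ leads from $u$ to $v$ in $\Acal$.
\item There is a $\#$-arc from $(n,u)$ to $(n',u)$ if $b_1$, equivalently $b_2$, labels a path from $n$ to $n'$.
\end{itemize}
By $\PE$ and $\TP$, every vertex $(n,u)$ has an outgoing $\#$-arc, and an outgoing $x$-arc for each $x\in\Sigma_0$ that can be read in the state $u$.

Let $W$ be a strongly connected component of $\hat J$ that is reachable from $(m,v_0)$ and that no arc leaves. The letter $v\in N$ can be read in every state, so $W$ contains a $v$-arc. Fix one for each $v$, and call its head $(n_v,v)$. From every vertex of $W$ there is then a walk to $(n_v,v)$ that ends with this arc. If we read each $\#$-arc as $b_2$, this walk gives a path in $J$ to $n_v$ with label in $Fv$. We call such a path a \emph{return to $v$}.

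Let $h$ be the identity on $A$, and let $h(v)=n_v$ for $v\in N$. It fixes the nodes of $G$ in $C$, as they lie in $A$. For each edge $e=(u,p,v)$ of $G$ we exhibit a path from $h(u)$ to $h(v)$ with label in $P_e$.
\begin{itemize}
\item If $e\in E_0$, take the edge $(u,\bar e,v)$.
\item If $e\in E_2$, start at $(n_u,u)$. Follow a $\#$-arc, read as $b_1$, and then an $e$-arc. We are still in $W$, so we can finish with a return to $v$.
\item If $e\in E_1$, take the edge $(u,\bar e,m)$. Then walk from $(m,v_0)$ into $W$, reading $\#$-arcs as $b_2$, which gives a label in $F$. Follow a $\#$-arc, read as $b_1$, then an $e$-arc, and finish with a return to $v$.
\end{itemize}
Thus $h$ witnesses $G\to\sigma(J)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:separate}]
Let $R\subseteq\{0,1\}^*$ be regular, with $L_1\subseteq R$ and $R\cap L_2=\emptyset$. For each $v\in N$ fix a partner $d(v)$. For each edge $e=(u,p,v)$ of $G$ and each partner $u'$ of $u$, use (S2) to fix a partner $s(u',e)$ of $v$ such that $(u',p,s(u',e))$ is an edge of $H$.

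A word $x\in\Sigma^*$ is \emph{legal} if $\Acal$ can read it from $v_0$, and $\st(x)$ denotes the state reached. A \emph{mark} in $x$ is an occurrence of a factor $\lb w\rb e$ with $w\in R$ and $e\in E_1\cup E_2$. Distinct marks do not overlap.

By induction on length, we give every legal word $x$ a partner $\lambda(x)$ of $\st(x)$. Suppose that $x=y\,\lb w\rb e\,y'$, where the displayed factor is the last mark and $e=(u,p,v)$. The \emph{target} of this mark is $v$. Its \emph{value} is
\[
s(z(u),e)\ \text{ if }e\in E_1,\qquad\qquad s(\lambda(y),e)\ \text{ if }e\in E_2.
\]
The second expression is defined: $e$ can be read only in the state $u$, and $\lb w\rb$ does not change the state, so $\st(y)=u$. We let $\lambda(x)$ be this value if $\st(x)=v$. If $\st(x)\ne v$, or if $x$ has no mark, we put $\lambda(x)=d(\st(x))$.

The \emph{memory} of a legal word $x$ consists of
\begin{itemize}
\item the state $\st(x)$;
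\item the target and the value of the last mark, if there is one;
\item if $x=y\lb w$ or $x=y\lb w\rb$ with $w\in\{0,1\}^*$, which of the two holds, the node $\lambda(y)$, and the state that a fixed deterministic automaton for $R$ reaches on $w$.
\end{itemize}
There are finitely many memories. The memory of $x$ determines $\lambda(x)$. Together with a letter $b$, it also determines whether $xb$ is legal and, if so, the memory of $xb$.

Let $J$ consist of $D$ and of the memories of legal words. The memory of the empty word is identified with $m$, and the others are non-literal nulls. The memory of $x$ has the single type $T_{\st(x)}$, and it has a $b$-edge to the memory of $xb$ whenever $xb$ is legal. Then $J$ is a solution.

Let $h$ be $z$ on $A$ and $\lambda$ on memories. By (S3) it fixes the nodes of $J$ in $C$. Every edge of $\sigma(J)$ comes from a path with label in $P_e$ for some edge $e=(u,p,v)$ of $G$. We check that $h$ sends the ends of this path to the ends of a $p$-edge of $H$.
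\begin{itemize}
\item If $e\in E_0$, the path is the edge $(u,\bar e,v)$. By (S2) and (S3), $(z(u),p,z(v))$ is in $H$.
\item If $e\in E_2$, the path leads from the memory of some legal word $y$ to the memory of $yx$, where $x\in B_1eFv$. The word $x$ begins with a mark, because $L_1\subseteq R$. Every later $\lb$ opens a block of $B_2$, whose content is not in $R$. So this mark is the last one in $yx$. As $\st(yx)=v$, we get $\lambda(yx)=s(\lambda(y),e)$.
\item If $e\in E_1$, the path begins with the edge $(u,\bar e,m)$ and ends at the memory of a word $x\in FB_1eFv$. By the same argument, $\lambda(x)=s(z(u),e)$.
\end{itemize}
Thus $h$ witnesses $\sigma(J)\to H$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:sep}]
If the languages are separable, then the solution of Lemma~\ref{lem:separate} is not in $Q[\sigma]$, because $H\notin Q$.

Suppose that they are not separable, and let $J$ be any solution. For $w\in\{0,1\}^*$ let $\rho(w)$ be the set of pairs of nodes of $J$ joined by a path labeled $w$. The map $\rho$ is a morphism into the finite monoid of binary relations on $\nodes(J)$. Hence $\rho^{-1}(\rho(L_1))$ is a regular language containing $L_1$, and it must meet $L_2$. So $\rho(w_1)=\rho(w_2)$ for some $w_1\in L_1$ and $w_2\in L_2$. Lemma~\ref{lem:confuse} gives $G\to\sigma(J)$, and thus $J\in Q[\sigma]$.
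\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:groups}]
(1) Let $V$ be the set of nodes of type $T$, and let $x\in\Lambda$. By $\TP$, an $x$-edge with one end in $V$ has both ends in $V$. There are at least $|V|$ such edges by $\PE$, and at most $|V|$ by $\PF$. Since these two constraints concern opposite ends of the edges, every node of $V$ has exactly one outgoing and exactly one incoming $x$-edge. If a word of $L$ acts as the identity, then it labels a path from $m_e$ to $m_e$ for every $e$. So $\sigma_L(J)$ contains $G$.

(2) Let $\Gamma$ be the group. For each edge $e$ of $G$, add to $D$ a copy of $\Gamma$ whose identity element is $m_e$ and whose other elements are nulls of type $T$. Within each copy add the edges $(\gamma,x,\gamma\varphi(x))$ for $\gamma\in\Gamma$ and $x\in\Lambda$. The result $J$ is a solution. No word of $L$ leads from $m_e$ back to $m_e$, so $\sigma_L(J)$ has no edges. The graph $G^\circ$ is nonempty, because $G\ne G^\circ$, and it contains all nodes of $J$ that are in $C$. Hence $\sigma_L(J)\to G^\circ$, and $J\notin Q[\sigma_L]$.

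(3) Write $\tilde x$ for the formal inverse of $x\in\Lambda$. Let $\Omega$ be generated by the rules $S\to\epsilon$ and $S\to SS$, the rules $S\to xS\tilde x$ for $x\in\Lambda$, and the rules $S\to w$ for the relators $w$ of $\mathfrak G$. Every word of $\Omega$ is trivial in $\mathfrak G$. So if $g$ is nontrivial in some finite quotient, then item (2) shows that $Q[\sigma_{g\Omega}]$ is not certain.

Suppose that $g$ is trivial in every finite quotient, and let $J$ be a solution. Let $\psi$ map each word of $\Lambda^*$ to the permutation given by item (1). The sets $\Gamma=\psi(\Lambda^*)$ and $M=\psi(\Omega)$ are submonoids of a finite group, so they are groups. For $x\in\Lambda$ and $w\in\Omega$ we have
\[
\psi(x)\psi(w)\psi(x)^{-1}=\psi(xw\tilde x)\,\psi(x\tilde x)^{-1}\in M.
\]
Hence $M$ is normal in $\Gamma$. The relators and the words $x\tilde x$ are trivial in $\Gamma/M$, so $\Gamma/M$ is a finite quotient of $\mathfrak G$. It follows that $\psi(g)\in M$. Thus $\psi(gw)$ is the identity for some $w\in\Omega$, and item (1) gives $J\in Q[\sigma_{g\Omega}]$.
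\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:negative}]
Let $\Phi$ be non-conflicting, and suppose first that $\PE^\to\in\Phi$ and that $Q$ is not forward robust. Take the schema and the export of Section~\ref{sec:required}. They do not depend on $L_1$ and $L_2$. A solution exists by Lemma~\ref{lem:separate} with $L_1=L_2=\emptyset$, so Lemma~\ref{lem:realize} gives a consistent setting and a source instance.

For item 1, take finitely many solutions. By the pigeonhole principle, there are $i\ne j$ such that, in each of them, $0^i$ and $0^j$ label paths between the same pairs of nodes. Put $L_1=\{0^i\}$ and $L_2=\{0^j\}$. By Lemma~\ref{lem:confuse}, $G\to\sigma(J)$ for each of these solutions $J$. Finitely many words of $\sigma$ suffice to witness this. Let $\sigma'$ keep only these words. Then $Q[\sigma']$ holds in all the given solutions. Since $L_1$ and $L_2$ are separable, Lemma~\ref{lem:separate} gives a solution $J'$ with $\sigma'(J')\to\sigma(J')\to H$. So $Q[\sigma']$ is not certain.

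For item 2, grammars for $\sigma$ can be computed from grammars for $L_1$ and $L_2$, because $G$ is fixed. By Proposition~\ref{prop:sep}, an algorithm for certainty would decide separability of context-free languages.

Next suppose that $\PE^\leftarrow\in\Phi$ and that $Q$ is not backward robust. We use the same construction and proofs with all edges and words reversed, and with $x^-$ in place of $x$ in the schema. The only asymmetry in the definitions is that literals have no outgoing edges. This restriction is respected. The literals of the export, and of the solution built in Lemma~\ref{lem:separate}, are nodes of $G$, and such a node has an outgoing edge there only if it has one in $G$.

Finally let $\Phi$ be conflicting, and take the schema and the export of Section~\ref{sec:conflict}. A solution exists by Lemma~\ref{lem:groups}(2) with $L=\emptyset$, so Lemma~\ref{lem:realize} applies again. Given finitely many solutions, fix $x\in\Lambda$ and choose $n\ge1$ such that $x^n$ acts as the identity in all of them. For $L=\{x^n\}$, the query $Q[\sigma_L]$ holds in all of them. It is not certain, by Lemma~\ref{lem:groups}(2) applied to the morphism that sends a word to its length modulo $n+1$. This proves item 1. Item 2 follows from Lemma~\ref{lem:groups}(3) and Slobodskoi's theorem.
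\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:dichotomy}]
Theorem~\ref{thm:positive} shows that the first item implies the other two, since $\sigma(U)$ is computable for context-free $\sigma$. Theorem~\ref{thm:negative} shows that both fail if the first item fails. For the last sentence, note that inverse-free schemas belong to $\Sh(\{\PE^\to,\PF^\to\})$ and that the schema of Section~\ref{sec:required} is inverse-free.
\end{proof}

\subsection{Proofs for Section~\ref{sec:syntax} (Recognizing Robust Queries)}

\begin{proof}[Proof of Theorem~\ref{thm:ucq}]
Suppose that $F$ is forest-like, that $F\to G$, and that there is a forward anchored simulation of $G$ by $H$. Homomorphisms send anchored nodes to anchored nodes, so composition gives a forward anchored simulation of $F$ by $H$. Map each anchored node of $F$ to its partner, and each unanchored node without incoming edges to any partner. Map the remaining nodes from the top down, applying (S2) to their unique incoming edge. This shows $F\to H$ and proves the ``if'' part.

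Conversely, let the union $Q$ be forward robust, and let $G$ be a disjunct with anchored nodes $A$ and unanchored nodes $N$. Consider the database that has the edges of $G$ within $A$, a fact $T_a(a)$ for each $a\in A$, and a fact $T_v(n_v)$ with a fresh element $n_v$ for each $v\in N$. Take the tgds
\[
T_u(x)\Rightarrow\exists y.\ p(x,y)\land T_v(y)\qquad\text{for the edges $(u,p,v)$ of $G$ with $v\in N$.}
\]
Let $M$ be a finite model of the database and the tgds. Define a graph $H$ on the pairs $(a,a)$ for $a\in A$, which we identify with $a$, and the pairs $(v,n)$ such that $v\in N$ and $T_v(n)$ holds in $M$, which are non-literal nulls. It has a $p$-edge from $(u,n)$ to $(v,n')$ if $(u,p,v)$ is in $G$ and $p(n,n')$ holds in $M$. Relating each node of $G$ to the pairs that have it as first component is a forward anchored simulation. So $H\in Q$, and by the second projection $M$ satisfies a disjunct of $Q$.

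Guarded tgds are finitely controllable: a union of conjunctive queries that holds in all finite models of a database and such tgds also holds in their chase~\cite{BGO}. (A constant of the query can be expressed by a unary predicate that holds only of that constant in the database.) So some disjunct $G'$ maps into the chase. Let $F$ be its image together with the part of $G$ within $A$. In the chase, every node outside $A$ has at most one incoming edge and lies on no cycle, so $F$ is forest-like. Sending each node of type $T_v$ to $v$ gives $G'\to F\to G$.

By minimality $G'=G$. Since $G$ is a core, it is isomorphic to a retract of $F$. A retraction preserves paths to $C$, so a node that is unanchored in the retract is unanchored in $F$. Hence $G$ is forest-like.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nre}]
\emph{Guarded NREs are robust.} Fix a forward anchored simulation of $G$ by $H$. We claim that if a guarded NRE relates $u$ to $v$ in $G$, then it relates every partner $u'$ of $u$ to some partner of $v$ in $H$. For $p$ and $\Box$ this is (S2), and for $\langle c\rangle$ it is (S3). The claim is trivial for $\emptyset$ and $\epsilon$, and it passes to tests, unions, concatenations, and stars. In particular it holds for $\alpha$. For $\alpha\cdot p^-$, the node $u$ is anchored and $(v,p,u)$ is an edge. By (S2), any partner of $v$ has a $p$-edge to a partner of $u$, and that partner is $u'$ by (S3). The case $\alpha\cdot\Box^-$ is the same.

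For the other direction, we compute from any NRE $E$ a guarded NRE $E'$ that implies $E$, and we show that $E$ implies $E'$ if $E$ is forward robust.

\emph{Programs.} A \emph{program} is a monadic Datalog program whose unary predicates, called \emph{states}, have ranks in $\mathbb N$. Its rules have the forms
\[
s(x)\leftarrow s_1(x)\land\dots\land s_j(x)\quad(j\ge0)\qquad\text{and}\qquad s(x)\leftarrow r(x,y)\land s_1(y),
\]
where the step $r$ is $p$, $p^-$, $\Box$, or $\Box^-$. A body may also contain an NRE test on $x$. Every rule must \emph{respect ranks}: the states in its body have rank at most that of $s$, and at most one of them has the same rank as $s$.

Every state of a program is defined by an NRE test built from the steps and tests of the program. Indeed, the rules for the states of rank $k$ are the transitions of a finite automaton whose letters are made of steps, tests, and states of lower rank. Kleene's theorem then applies by induction on $k$.

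In the other direction, push the inverses in $E$ down to the predicates and wildcards. Take finite automata for $E$ and for its nested expressions, and give lower ranks to the states of more deeply nested ones. This yields a program $\Pi$ whose only tests are the $\langle c\rangle$, with a state $s_E$ that defines $[E]$. We add a state $\goal$ of a new maximal rank $d$, with the rules
\[
\goal(x)\leftarrow s_E(x)\qquad\text{and}\qquad\goal(x)\leftarrow\Box(x,y)\land\goal(y).
\]
Then $E$ holds if and only if $\goal$ is derived at some node.

\emph{Order of trees.} We use a version of the Strahler number, ignoring the direction of edges. A rooted tree has \emph{order at most $k$} if it has a downward path from the root, its spine, such that every subtree hanging off the spine has order at most $k-1$. No tree has order at most $-1$.

Let a tree have order at most $k$. By induction on $k$, every connected subgraph, rooted at its topmost node, also has order at most $k$: either it lies in a hanging subtree, or its intersection with the spine is a spine for it. If the subgraph is rooted at any other node, then it has order at most $k+1$, since we can take as spine the path from the new root to the topmost node.

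\emph{Behaviors.} An \emph{out-tree} is a finite constant-free tree whose edges point away from the root. Its labels are the predicates of $E$ and the symbol $\Box$, which stands for a predicate that does not occur in $E$. It \emph{matches} at a node $n$ of a graph if it maps homomorphically into the graph with the root sent to $n$, where $\Box$ may be sent to any label.

The \emph{behavior} $\beta$ of an out-tree maps each set $X$ of states to the set of states that $\Pi$ derives at the root when $X$ is assumed at the root. Suppose that the tree meets the rest of a graph only at its root. Then replacing it with the rules $s\leftarrow X$ at that node, for $s\in\beta(X)$, does not change the facts derived in the rest. These rules can be restricted to those that respect ranks. Indeed, in a derivation of $s$ all states have rank at most that of $s$, and those of the same rank lie on one branch. So at most one assumption of that rank is used.

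There are finitely many behaviors. By the replacement property, the behavior $\ell\cdot\beta$ obtained by adding a new root with an $\ell$-edge, and the behavior $\beta\oplus\beta'$ obtained by merging two roots, can be computed from $\ell$, $\beta$, and $\beta'$.

For every $k$ and $\beta$ there is an inverse-free test $\tau_{k,\beta}$ that holds where some out-tree of order at most $k$ and behavior $\beta$ matches. It is given, by induction on $k$, by the state $q_\beta$ of the program
\begin{align*}
q_{\beta_0}(x)&\leftarrow\mathit{true},\\
q_{\ell\cdot\beta}(x)&\leftarrow\ell(x,y)\land q_\beta(y),\\
q_{\beta\oplus\ell\cdot\beta'}(x)&\leftarrow q_\beta(x)\land[\ell\cdot\tau_{k-1,\beta'}](x),
\end{align*}
where $\beta_0$ is the behavior of a single node and $\tau_{-1,\beta'}=\emptyset$.

\emph{The guarded NRE.} Obtain $\Pi'$ from $\Pi$ in two steps. First, add the test $\alpha(x)$ to every rule with an inverse step. Second, add all rank-respecting rules
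\[
s(x)\leftarrow\tau_{d+1,\beta}(x)\land\bigwedge_{s'\in X}s'(x)\qquad\text{with }s\in\beta(X).
\]
Let $E'$ be the NRE test that defines $\goal$ in $\Pi'$. It is guarded. Every rule of $\Pi'$ is satisfied by the facts that $\Pi$ derives, because derivations in an out-tree carry over along a match. So $E'$ implies $E$.

\emph{A robust $E$ implies $E'$.} Let $G$ satisfy $E$. A derivation of a state of rank $k$ unfolds into a tree of order at most $k$, with edges in both directions, that maps to $G$. This follows by induction on the derivation. A rule with a step adds a new root. Any other rule merges the roots of trees of which at most one has order greater than $k-1$.

Take this tree for a derivation of $\goal$. For each $c\in C$, merge the nodes that are mapped to $c$ and name the result $c$. Make the other nodes non-literal nulls. The resulting graph $G_1$ satisfies $E$, and $G_1\to G$. The unanchored nodes of $G_1$ have not been merged. So for each unanchored node $v$, the part of $G_1$ reachable from $v$ is an out-tree $t_v$. It is a connected subgraph of the unfolded tree, and thus has order at most $d+1$.

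Let $G_2$ consist of the anchored part of $G_1$, a disjoint copy of $t_v$ for every unanchored $v$, and, for every edge $(a,p,v)$ with $a$ anchored and $v$ unanchored, a $p$-edge from $a$ to a further copy of $t_v$. Relating each node to its copies is a forward anchored simulation of $G_1$ by $G_2$, and $G_2\to G_1\to G$. If $E$ is forward robust, then $G_2$ satisfies $E$.

The state $\goal$ propagates against the edges. So $\Pi$ derives it in $G_2$ at the root of one of the disjoint trees or at an anchored node. In the first case, one of the added rules, with $X=\emptyset$, derives $\goal$ in $\Pi'$. In the second case, replace the trees attached to anchored nodes with the rules of their behaviors. These trees have order at most $d+1$, and $\alpha$ holds throughout the anchored part. So every step of the resulting derivation is available in $\Pi'$. In both cases $G_2$ satisfies $E'$, and hence so does $G$.

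\emph{Decidability.} We have shown that $E$ is forward robust if and only if $E$ implies $E'$. If $G$ satisfies $E$ but not $E'$, then the same is true of $G_1$, which has treewidth at most $|C|+1$. In $G_1$ we may replace all predicates that do not occur in $E$ with a single one. Monadic second-order logic can express that $E$ holds, that $E'$ fails, and that the literals in $C$ have no outgoing edges. Satisfiability of this logic on finite graphs of bounded treewidth is decidable~\cite{Courcelle}.

Finally, if $C=\emptyset$, then $\alpha$ never holds, so the guarded inverse steps of $E'$ can be replaced with $\emptyset$.
\end{proof}

\end{document}
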